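# Recursive functionals with function-valued fixed effects: automatic debiasing and the number of periods it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic treatment effects, surrogate formulas and mediation formulas are nested regressions. We study them when every unit in a panel has its own unknown regression functions, and treatment responds to past outcomes in an unrestricted way. A recursion of Riesz regressions, run forward through each unit's history, removes the incidental parameter bias. It needs no likelihood, stationarity or mixing condition, and it applies to general convex function classes. If the unit-level regressions lie in a kernel ball with eigenvalues $\lambda_j$, then order $\sum_j\ln(1+n\lambda_j)$ periods suffice for estimation at the rate $n^{-1/2}$. In short panels, this order is also necessary for every spectrum. If the regressions have Hölder smoothness $s$ in $d$ variables, the minimax rate with $n$ units and $T$ periods is $n^{-1/2}+T^{-s/d}$.

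## 1 Introduction

Many causal parameters are computed by regressing an outcome on a history, regressing the fit on an earlier history, and so on. Chernozhukov, Newey, Singh and Syrgkanis (2022), henceforth CNSS, debias all such parameters with one construction, the recursive Riesz representer. Their model requires that everything driving selection be observed. The July 2026 version of their paper closes with the conjecture that the approach extends to fixed effects. We establish such an extension, with a fixed effect that may be the entire collection of regression functions, and we determine how many periods it costs.

Consider the effect of a sequence of promotions on a customer's spending. Each customer has her own response curve and her own law of motion. The firm adjusts its targeting as it learns about her, by a rule the analyst does not know. The analyst observes $n$ customers for $T$ periods, with $T$ much smaller than $n$.

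Three obstacles arise together. The fixed effect is not additive, so differencing does not remove it. Outcomes feed back into later regressors, so customer-level least squares is biased. The fixed effect is also infinite dimensional, which puts it outside existing higher-order bias corrections. One could apply debiased machine learning to each customer separately. However, a product of two errors based on $T$ observations is at best of order $1/T$, so the usual guarantee would require $T\gg n^{1/2}$.

Our main result (Theorem 1) is an estimator that overcomes all three obstacles for every recursive functional. It never fits a unit's regressions. Instead it tracks the imbalance left by the weights used so far, which is observed, and represents that imbalance on the next block of periods. Each block shrinks the imbalance by a constant factor once its length reaches an effective dimension of the function class. The estimator is asymptotically equivalent to an oracle who knows every unit's regressions.

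Our second result is a set of lower bounds over all estimators (Theorems 2–4). They give the following orders.

| Unit-specific regressions | Periods necessary and sufficient for the rate $n^{-1/2}$ |
|---|---|
| $r\le n^{1/5}$ random coefficients | $r\ln n$ |
| Analytic in $d$ variables, $\lambda_j=\exp\{-\Theta(j^{1/d})\}$ | $(\ln n)^{d+1}$ |
| Hölder smoothness $s$ in $d$ variables | $n^{d/(2s)}$ |
| Kernel ball with any spectrum (necessity for $T\le n^{1/4}$) | $\sum_j\ln(1+n\lambda_j)$ |

In the first three rows, the answer is the metric entropy of the class at resolution $n^{-1/2}$. Thus a panel needs a constant number of periods for each bit required to describe a unit.

### 1.1 Related work

Corrections for the bias identified by Nickell (1981) have mostly concerned finite-dimensional effects. Hahn and Newey (2004) and Dhaene and Jochmans (2015) remove leading terms in $1/T$. Bonhomme et al. (2026) reach any fixed order in moment models, using independent observations within units. Beyhum et al. (2026) obtain exponentially small bias, using a known likelihood and excluding feedback to covariates. We allow infinite-dimensional effects and feedback together.

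Among nonparametric panel models, Chernozhukov et al. (2013) give bounds that shrink exponentially for discrete regressors. Closest to our setting, Chernozhukov et al. (2026) average unit-specific sieve ridge regressions under time homogeneity. Zhang (2026) handles dynamic selection through distances between units. With feedback, even average random coefficients can fail to be identified (Chamberlain, 2022); Bonhomme (2025) surveys this problem. To our knowledge, minimax rates with function-valued effects and feedback are new even for a single regression.

Several ingredients are borrowed. Each step is a Riesz regression (Chernozhukov et al., 2021), analyzed through its imbalance as in Hirshberg and Wager (2021). Correcting a residual on fresh batches is the golfing scheme of Gross (2011). Predictable weights that shrink the bias of an adaptive linear regression are due to Deshpande et al. (2018). Our effective dimension is a version of the noise-free fixed point in Mendelson (2015). We combine these ideas across scales and levels of recursion, and prove that the resulting cost is unavoidable.

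Section 2 defines the model. Section 3 gives the estimator and its guarantee. Section 4 proves sharpness. Section 5 concludes. Proofs are in Appendices A and B.

## 2 Recursive identification with fixed effects

We observe $n$ independent and identically distributed units. Each has a latent variable $U$ and observed *episodes* $V_t=(W_t,Y_t)$ for $t=1,\dots,T$. An episode is one period or a short window of periods. For convenience $T$ is even, and $T_0=T/2$. We write $L$ for the depth of the recursion, which CNSS call $T$.

### 2.1 Core models

**Example 1 (Time-varying treatment).** A unit has a state $X\in[0,1]^d$ and a binary treatment $D$. Given $U$ and the whole history, the current outcome has mean $\mu^U(X,D)$ and the next state has density $\pi^U(\cdot\mid X,D)$. Treatment may depend on $U$, the date and the whole history.

Group the periods in pairs. Let $W=(X,D,X')$ contain the first state, the first treatment and the second state, and let $Y$ be the first outcome. The unit's expected final outcome under the treatment sequence $\tau_1,\dots,\tau_L$ is $f_1^U(X,\tau_1)$, where
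$$f_L^U=\mu^U,\qquad f_\ell^U(X,D)=\int f_{\ell+1}^U(x',\tau_{\ell+1})\,\pi^U(x'\mid X,D)\,dx'.$$

**Example 2 (Many adaptive experiments).** Units are sites, and episodes are participants who arrive in sequence. Each site has its own surrogate or mediation formula, and may change its assignment rule after seeing outcomes. A regression within a subgroup is handled by including the subgroup indicator among the regressors and multiplying the response by it.

### 2.2 The general class

**Definition 1 (Recursive functional with fixed effects).** For $\ell=1,\dots,L$, let $H_\ell$ be a function of $W$, and let $m_\ell(W,f)$ be a known formula that is linear in the bounded function $f$ of $H_\ell$. Set $m_{L+1}=Y$. Each unit has functions $f_\ell^U\in\mathcal F_\ell$ such that, for all $\ell$ and $t$,
$$\mathbb E\{m_{\ell+1}(W_t,f^U_{\ell+1})\mid H_{\ell t},V_1,\dots,V_{t-1},U\}=f_\ell^U(H_{\ell t}).\tag{1}$$
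The target is
$$\theta_0=\mathbb E(\vartheta),\qquad \vartheta=\frac1{T_0}\sum_{t\le T_0}m_1(W_t,f_1^U).$$

Condition (1) is sequential exogeneity given $U$. The target averages over the first half of the panel, leaving the second half for debiasing. Under stationarity it equals $\mathbb E\{m_1(W_t,f_1^U)\}$ for every $t$.

## 3 Automatic removal of fixed effects

Fix a known reference distribution $\nu$ for $W$, such as the uniform distribution. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$.

### 3.1 Intuition: One regression

Let $L=1$. After the first half of the panel, $\vartheta=R(f^U)$ for a known linear functional $R$. Suppose $R(f)\approx\langle a,f\rangle$ on $\mathcal F_1$. Apply the weights $a/M$ to the outcomes in a later block, where $M$ is a constant and $\hat{\mathbb E}$ denotes the block average. The weights are fixed before the block begins, so the outcome noise has mean zero despite feedback. What remains to be estimated is $R'(f^U)$, where
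$$R'(f)=\langle a,f\rangle-M^{-1}\hat{\mathbb E}(af).$$

This functional is again known, and it is smaller. If $W$ has an unknown density $p\in[1/M,M]$, the mean of $R'$ has the representer $a(1-p/M)$. The sampling error in $R'$ needs only to be a small constant fraction of $\|a\|$. Repeating the step therefore shrinks the imbalance geometrically.

### 3.2 This work: Represent what is left over

Let $M\ge1$ be a known constant.

**Assumption 1 (Observable overlap).** Given $V_1,\dots,V_{t-1}$, the variable $W_t$ has a density $p_t\in[1/M,M]$ with respect to $\nu$.

This assumption concerns observables only, so the dependence between $U$ and the regressors is unrestricted. It is implied by the same bound conditional on $U$.

**Assumption 2 (Convexity and continuity).** Each $\mathcal F_\ell$ is convex, symmetric about zero, compact in the supremum norm, and uniformly bounded by one. Moreover $|Y_t|\le M$, and for bounded $f$,
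$$\|m_\ell(\cdot,f)\|\le M\|f\|,\qquad \|m_\ell(\cdot,f)\|_\infty\le M\|f\|_\infty .$$

A class that is not convex may be replaced by its closed symmetric convex hull.

**Definition 2 (Effective dimension).** Let $\mathcal B_\ell(\delta)=\{f/\delta:f\in\mathcal F_\ell,\ \|f\|\le\delta\}$ and $\mathcal B_0(\delta)=\{1\}$. For $\ell=1,\dots,L$, consider the classes
$$\{ag:g\in\mathcal B_\ell(\delta)\}\ \text{ for }a\in\mathcal B_\ell(\delta),\qquad \{a\,m_\ell(\cdot,g):g\in\mathcal B_\ell(\delta)\}\ \text{ for }a\in\mathcal B_{\ell-1}(\delta).$$
Let $\rho_N(\delta)$ be the supremum over these classes $\mathcal G$ of
$$\Big\{\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_{t\le N}\xi_tg(\tilde W_t)\Big|^2\Big\}^{1/2},$$
where the draws $\tilde W_t\sim\nu$ and the fair signs $\xi_t$ are all independent. With $\kappa=1/(4M^2)$, the effective dimension is
$$K(\delta)=\min\{N\ge1:\rho_N(\delta)\le\kappa\}.$$

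The critical radius used by CNSS requires a local Rademacher complexity below $\delta^2$. Definition 2 requires it only below $\kappa\delta$. The weaker requirement suffices because outcome noise is averaged out across units.

Given a tolerance $\epsilon\in(0,1)$, let $\delta_b=\epsilon(1+\kappa)^{b-1}$, and let $B$ be the last index with $\delta_B<1$. Define
$$\mathcal T(\epsilon)=\sum_{b=1}^BK(\delta_b).$$
Any known integer upper bounds on $K(\delta_b)$ may be used instead.

**Algorithm 1 (Riesz recursion through time).** Suppose $T\ge4\mathcal T(\epsilon)$. Block $0$ consists of the first $T_0$ episodes. It is followed by blocks $b=1,\dots,B$ of lengths $N_b=K(\delta_b)+\lfloor T/(8b^2)\rfloor$, which total at most $T/2$. Let $\hat{\mathbb E}_b$ average over block $b$. For each unit, do the following.

1. Set $R_{1,1}(f)=\hat{\mathbb E}_0\{m_1(W,f)\}$ and $R_{\ell,1}=0$ for $\ell\ge2$. Set $a_{0,b}=0$ for all $b$.
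2. For $b=1,\dots,B$ and $\ell=1,\dots,L$, compute
$$A_{\ell,b}=\max_{g\in\mathcal B_\ell(\delta_b)}R_{\ell,b}(g),\qquad a_{\ell,b}\in\operatorname*{argmin}_{a\in(A_{\ell,b}/\delta_b)\mathcal F_\ell}\{\|a\|^2-2R_{\ell,b}(a)\},$$
and update
$$R_{\ell,b+1}(f)=\langle a_{\ell,b},f\rangle-\frac1M\hat{\mathbb E}_b(a_{\ell,b}f)+\frac1M\hat{\mathbb E}_b\{a_{\ell-1,b}\,m_\ell(W,f)\}.\tag{2}$$
3. Return $S=M^{-1}\sum_{b=1}^B\hat{\mathbb E}_b(a_{L,b}Y)$.

Let $\hat\theta$ and $\hat\sigma^2$ be the sample mean and variance of $S$ across units.

The last term of (2) is the CNSS recursion across levels. The first two terms are a second recursion, across calendar time. Together they yield an exact decomposition.

**Lemma 1 (Noise plus imbalance).** Let $\zeta_{\ell}=m_{\ell+1}(W,f^U_{\ell+1})-f_\ell^U(H_\ell)$. Then
$$S-\vartheta=\frac1M\sum_{\ell,b}\hat{\mathbb E}_b(a_{\ell,b}\zeta_\ell)-\sum_{\ell,b}\{R_{\ell,b}(f_\ell^U)-\langle a_{\ell,b},f_\ell^U\rangle\}-\sum_\ell R_{\ell,B+1}(f_\ell^U).$$

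The first sum has mean zero. We bound the other two uniformly over the function classes.

**Theorem 1 (Debiasing with function-valued fixed effects).** In the setting of Definition 1, suppose Assumptions 1 and 2 hold and $T\ge4\mathcal T(\epsilon)$. Then, for a constant $C$ depending only on $(M,L)$,
$$|\mathbb E(S)-\theta_0|\le C\epsilon,\qquad \mathbb E(S-\vartheta)^2\le C(\epsilon^2+T^{-1}).$$

### 3.3 Inference

Let $\bar\vartheta=n^{-1}\sum_i\vartheta_i$ be the oracle estimator.

**Corollary 1 (Oracle inference).** Under the conditions of Theorem 1,
$$\mathbb E(\hat\theta-\bar\vartheta)^2\le C\{\epsilon^2+(nT)^{-1}\},\qquad \mathbb E(\hat\theta-\theta_0)^2\le C(\epsilon^2+n^{-1}).$$
Suppose also that $n^{1/2}\epsilon\to0$, that $(M,L)$ is fixed, and that $\operatorname{var}(\vartheta)$ is bounded away from zero. Then $n^{1/2}(\hat\theta-\bar\vartheta)=o_p(1)$ and $n^{1/2}(\hat\theta-\theta_0)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$.

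## 4 Sharp requirements on panel length

### 4.1 A benchmark and a general lower bound

A lower bound must concern a particular functional. Our *benchmark* is the mean treated outcome under covariate shift. Let $L=1$, $W=(X,D,X')$, $H_1=(X,D)$, and
$$\mathcal F_1=\{Df(X):f\in\mathcal F\},\qquad m_1(W,f_1)=f_1(X',1).$$
Under $\nu$ the three variables are independent, with $X,X'\sim\nu_X$ and $\mathbb P(D=1)=1/4$. The model contains all populations satisfying Definition 1 and Assumptions 1 and 2, for a fixed $M\ge3$. It embeds in recursions of any depth by adding levels with $H_\ell=H_1$ and $m_\ell(W,f)=f(H_1)$.

Let $\mathfrak R_{n,T}$ be the minimax root mean square error in the benchmark. Let $\Delta_T$ be half the supremum of $|\theta_0-\theta_0'|$ over pairs of populations with the same distribution of observables. Then $\mathfrak R_{n,T}\ge\Delta_T$ for every $n$. Theorem 1 shows that $\Delta_T\le C\epsilon$ whenever $T\ge4\mathcal T(\epsilon)$.

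For independent draws $X_t\sim\nu_X$, define the local Rademacher complexity
$$\mathcal R_N(\delta)=\mathbb E\sup\Big\{\frac1N\sum_{t\le N}\xi_tf(X_t):f\in\mathcal F,\ \frac1N\sum_{t\le N}f(X_t)^2\le\delta^2\Big\}.$$

**Theorem 2 (Width of the identified set).** For every class $\mathcal F$ as in Assumption 2, every $\delta>0$ and every $N\ge T$,
$$\Delta_T\ge\tfrac1{15}\big\{\mathcal R_N(\delta)-4\delta\sqrt{T/N}\big\}.$$

For example, suppose $\mathcal R_N(\delta)\ge c\delta$ at some $N\ge64T/c^2$. Then no number of units brings the worst-case error below $c\delta/30$. A complexity condition that is linear in $\delta$, as in Definition 2, is therefore intrinsic to the problem.

### 4.2 Sharp rate analysis

Let $\phi_1,\phi_2,\dots$ be orthonormal functions with $|\phi_j|\le c_0$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be normalized so that $c_0^2\sum_j\lambda_j=1$. The corresponding *kernel ball* is $\{\sum_jv_j\lambda_j^{1/2}\phi_j:\sum_jv_j^2\le1\}$. Define
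$$\gamma_n=\sum_j\ln(1+n\lambda_j),$$
a population version of the information gain of Srinivas et al. (2010).

**Theorem 3 (Threshold for kernel classes).** Fix $(c_0,M,L)$. In (a) and (b), the kernel may change with $n$.

(a) For any recursive functional whose classes are kernel balls with eigenvalues $\lambda_j$, we have $\mathcal T(\epsilon)\le C\sum_j\ln(1+\lambda_j/\epsilon^2)$. Hence $T\ge C'\gamma_n$ gives root mean square error $O(n^{-1/2})$. If $T/\gamma_n\to\infty$, one can take $\epsilon=o(n^{-1/2})$ in Corollary 1.

(b) In the benchmark with $\mathcal F$ a kernel ball, if $T/\gamma_n\to0$ and $T\le n^{1/4}$, then $n^{1/2}\mathfrak R_{n,T}\to\infty$.

(c) In the benchmark with a fixed kernel satisfying $\lambda_j\asymp j^{-2\beta}$ for some $\beta>1/2$, we have $\mathfrak R_{n,T}\asymp n^{-1/2}+T^{-\beta}$ for all $n$ and $T$.

Part (b) shows that the sum over scales in $\mathcal T(\epsilon)$ is needed, and its proof is where feedback matters. Weights must be chosen before later regressors are seen, so each period can at most halve a determinant that measures the remaining imbalance. We convert this fact about weights into two populations that no estimator can distinguish.

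Finally, suppose each $H_\ell$ consists of at most $d$ continuous coordinates and some coordinates with finitely many values. Under $\nu$, let the former be uniform on a unit cube and independent of the latter, which have full support.

**Theorem 4 (Minimax rate for Hölder classes).** Let $s>0$. For any recursive functional whose classes lie in the unit Hölder ball of order $s$ in the continuous coordinates, $\mathcal T(\epsilon)\le C\epsilon^{-d/s}$. In the benchmark with $\mathcal F$ the unit Hölder ball on $[0,1]^d$,
$$\Delta_T\asymp T^{-s/d},\qquad \mathfrak R_{n,T}\asymp n^{-1/2}+T^{-s/d}.$$
Both statements remain true if overlap is also imposed conditional on $U$.

The familiar rate for learning one unit's regression from noisy data is $T^{-s/(2s+d)}$. The bias above is instead the error of interpolating that regression from $T$ noiseless observations. For $s>d$, it is of smaller order than the classical $1/T$ bias from a single fixed intercept.

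## 5 Discussion: Units remove noise, periods remove imbalance

Recursive Riesz representers extend to panels in which each unit has its own nonparametric dynamics. The cross section averages out the noise. The time dimension must be long enough to balance a unit's possible regressions to precision $n^{-1/2}$.

Some limitations remain. The algorithm takes $\nu$, $M$ and the classes as known, and our constants are large and exponential in $L$. The regressions must be stable over time, although treatment rules need not be. We have not shown that Theorems 1 and 2 match for every convex class. For arbitrary spectra, necessity is proved only when $T\le n^{1/4}$.

## References

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

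Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226.

Chernozhukov, V., Deaner, B., Gao, Y., Hausman, J. and Newey, W. K. (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. K. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Chernozhukov, V., Newey, W. K., Quintas-Martinez, V. and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

Chernozhukov, V., Newey, W. K., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, revised July 2026.

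Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory* 57.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.

Hahn, J. and Newey, W. K. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Latała, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica* 109.

Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2006). Diameters of sections and coverings of convex bodies. *Journal of Functional Analysis* 231.

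Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* 62.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

# Proofs

All optimizations over function classes involve continuous criteria on compact metric spaces, and we take measurable solutions. Rademacher averages, in mean or in root mean square, are nonincreasing in $N$. Indeed, an average of $N+1$ terms is the mean of its leave-one-out averages.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Write $f_\ell=f_\ell^U$. By (2),
$$R_{\ell,b}(f_\ell)-R_{\ell,b+1}(f_\ell)=\{R_{\ell,b}(f_\ell)-\langle a_{\ell,b},f_\ell\rangle\}+\frac1M\hat{\mathbb E}_b\{a_{\ell,b}f_\ell-a_{\ell-1,b}m_\ell(W,f_\ell)\}.$$
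Sum over $\ell\le L$ and $b\le B$. The left side becomes $\vartheta-\sum_\ell R_{\ell,B+1}(f_\ell)$. Since $a_{0,b}=0$ and $m_{L+1}=Y$,
$$\sum_\ell\{a_{\ell,b}f_\ell-a_{\ell-1,b}m_\ell(W,f_\ell)\}=a_{L,b}Y-\sum_\ell a_{\ell,b}\zeta_\ell .$$
Rearranging gives the claim. ∎

### A.2 Two auxiliary lemmas

**Lemma A.1 (One Riesz regression).** We have $a_{\ell,b}\in A_{\ell,b}\mathcal B_\ell(\delta_b)$ and
$$\sup_{f\in\mathcal F_\ell}|R_{\ell,b}(f)-\langle a_{\ell,b},f\rangle|\le\delta_bA_{\ell,b}.$$

*Proof.* Drop the indices. If $A=0$, then $a=0$ and $R$ vanishes on $\mathcal F$, because every element of $\mathcal F$ has a positive multiple in $\mathcal B(\delta)$.

Let $A>0$. The first-order condition is
$$R(g)-\langle a,g\rangle\le R(a)-\|a\|^2\qquad\text{for all }g\in(A/\delta)\mathcal F.$$
Taking $g=0$ gives $\|a\|^2\le R(a)$. If $\|a\|>A$, then $a/\|a\|\in\mathcal B(\delta)$, so $R(a)\le A\|a\|<\|a\|^2$, a contradiction. Hence $a/A\in\mathcal B(\delta)$ and $R(a)\le A^2$. Divide the first-order condition by $A/\delta$ and use symmetry. ∎

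The next lemma replaces dependent data by independent data. It plays the role of the coupling for smoothed adversaries in Haghtalab et al. (2021).

**Lemma A.2 (Comparison).** Let $W_1,\dots,W_N$ be adapted to a filtration, with conditional densities $p_t\le M$ relative to $\nu$. For any class $\mathcal G$ that is compact in the supremum norm,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{t}\Big\{g(W_t)-\int gp_t\,d\nu\Big\}\Big|^2\le(2M)^2\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_t\xi_tg(\tilde W_t)\Big|^2.$$

*Proof.* For continuous $x:\mathcal G\to\mathbb R$, define the convex function
$$\Phi_t(x)=\mathbb E\sup_g\Big|x(g)+2M\sum_{u>t}\xi_ug(\tilde W_u)\Big|^2.$$
Let $e_w(g)=g(w)$. For fixed $t$ and $x$, put
$$h(c,w)=\tfrac12\Phi_t(x+ce_w)+\tfrac12\Phi_t(x-ce_w)-\Phi_t(x).$$
This function is nonnegative, convex in $c$, and zero at $c=0$. Hence $p_t(w)h(2,w)\le Mh(2,w)\le h(2M,w)$.

Condition on the past, and let $W_t'$ be a conditionally independent copy of $W_t$. Jensen's inequality and convexity give
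$$\mathbb E\,\Phi_t\Big(x+e_{W_t}-\int e_wp_t\,d\nu\Big)\le\mathbb E\,\Phi_t(x+e_{W_t}-e_{W_t'})\le\Phi_t(x)+\int h(2,w)p_t\,d\nu .$$
The right side is at most $\Phi_t(x)+\int h(2M,w)\,d\nu=\Phi_{t-1}(x)$. Apply this bound for $t=N,\dots,1$, with $x$ the centered sum through time $t-1$. ∎

### A.3 Proof of Theorem 1

Define $A_{\ell,B+1}$ by the formula in Algorithm 1. Let $\alpha_{\ell,b}=(\mathbb EA_{\ell,b}^2)^{1/2}$, with $A_{0,b}=0$. Let $\bar p_b$ be the average of $p_t$ over block $b$, and let $\mathbb G_b(g)=\hat{\mathbb E}_b(g)-\int g\bar p_b\,d\nu$.

1. *Each block contracts the imbalance.* Take $g\in\mathcal B_\ell(\delta_{b+1})\subset\mathcal B_\ell(\delta_b)$. By (2),
$$\begin{aligned}R_{\ell,b+1}(g)={}&\int a_{\ell,b}\,g\Big(1-\frac{\bar p_b}M\Big)d\nu+\int a_{\ell-1,b}\,m_\ell(\cdot,g)\frac{\bar p_b}M\,d\nu\\&-\frac1M\mathbb G_b(a_{\ell,b}g)+\frac1M\mathbb G_b\{a_{\ell-1,b}m_\ell(\cdot,g)\}.\end{aligned}$$
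Assumption 1 gives $4\kappa\le\bar p_b/M\le1$. By Lemma A.1 and Cauchy–Schwarz, the integrals are at most $(1-4\kappa)A_{\ell,b}$ and $MA_{\ell-1,b}$.

   Now condition on the observations before block $b$, which fixes the weights. Lemmas A.1 and A.2 apply, and $N_b\ge K(\delta_b)$. So the suprema of the last two terms have conditional root mean squares at most $2\kappa A_{\ell,b}$ and $2\kappa A_{\ell-1,b}$. By Minkowski's inequality,
$$\alpha_{\ell,b+1}\le(1-2\kappa)\alpha_{\ell,b}+2M\alpha_{\ell-1,b}.$$

2. *We solve the recursion.* Since $T_0\ge K(\delta_1)$, the same argument on block $0$ gives $\alpha_{1,1}\le M^2+2M\kappa\le2M^2$. Put $\alpha_b=\sum_\ell\{\kappa/(2M)\}^{\ell-1}\alpha_{\ell,b}$. Step 1 implies $\alpha_{b+1}\le(1-\kappa)\alpha_b$. Therefore
$$\alpha_{\ell,b}\le C(1-\kappa)^{b-1},\qquad b\le B+1.\tag{3}$$

3. *We bound the imbalance terms in Lemma 1.* Since $\delta_{B+1}\ge1$, we have $\mathcal F_\ell=\delta_{B+1}\mathcal B_\ell(\delta_{B+1})$. Together with Lemma A.1, this bounds the last two sums in absolute value by $\sum_\ell\sum_{b\le B+1}\delta_bA_{\ell,b}$, whatever the value of $U$. By (3), the root mean square of this bound is at most
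$$C\epsilon\sum_{b\ge1}(1-\kappa^2)^{b-1}\le C'\epsilon .$$

4. *We bound the noise.* Fix $\ell$. By (1), the terms $a_{\ell,b}(H_{\ell t})\zeta_{\ell t}$ are martingale differences for the filtration $\sigma(U,V_1,\dots,V_t)$. Also $|\zeta_{\ell t}|\le2M$, and Assumption 1 gives $\mathbb E\,a_{\ell,b}(H_{\ell t})^2\le M\alpha_{\ell,b}^2$. Thus the level-$\ell$ noise has mean zero and second moment at most
$$4M\sum_b\frac{\alpha_{\ell,b}^2}{N_b}\le\frac CT\sum_bb^2(1-\kappa)^{2(b-1)}\le\frac{C'}T,$$
where we used $N_b\ge T/(8b^2)$.

Steps 3 and 4 prove both claims. ∎

### A.4 Proof of Corollary 1

The variables $S_i-\vartheta_i$ are independent across units, so Theorem 1 gives the first bound. The second follows from $|\vartheta|\le M$.

If $n^{1/2}\epsilon\to0$, then $T\ge B\to\infty$, so $n\,\mathbb E(\hat\theta-\bar\vartheta)^2\to0$. The Lindeberg theorem applies to the bounded variables $\vartheta_i$. The sample second moment of $S_i-\vartheta_i$ is $o_p(1)$, so $\hat\sigma^2-\operatorname{var}(\vartheta)=o_p(1)$. Slutsky's theorem completes the proof. ∎

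## B Proofs for Section 4

### B.1 Preliminaries

We use three standard facts.

- If two populations have targets $\pm\theta$, and their samples are at total variation distance $\eta$, then the minimax error is at least $|\theta|(1-\eta)$.
- In a Hilbert space, $\mathbb E|\sum_t\xi_tx_t|\ge(\sum_t|x_t|^2/2)^{1/2}$ (Latała and Oleszkiewicz, 1994).
- For $J$ vectors of Euclidean norm at most $r$, the expected maximum of their inner products with $\xi$ is at most $r\sqrt{2\ln J}$.

Call a probability density $q$ relative to $\nu_X$ *admissible* if $1/2\le q\le3/2$. If $|u|\le1$ and $\bar u=\int u\,d\nu_X$, then $q=1+(u-\bar u)/4$ is admissible and $u=4q-(4-\bar u)$. The constant density is also admissible. Hence, for any bounded vector-valued $g$,
$$\sup_{q\text{ admissible}}\Big|\int gq\,d\nu_X\Big|\ge\frac19\sup_{|u|\le1}\Big|\int gu\,d\nu_X\Big|.\tag{4}$$

For a fixed class containing some $f$ that is not almost everywhere zero, $\mathfrak R_{n,T}\ge cn^{-1/2}$. To see this, use (4) to choose $q$ with $\int fq\,d\nu_X\ne0$. Draw the $W_t$ independently with density $q(x')$. Independently, draw $U\in\{-1,1\}$ with mean $\pm n^{-1/2}/4$, and put $Y_t=UD_tf(X_t)$. The two samples have total variation distance bounded away from one, even if $U$ is observed.

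### B.2 Proof of Theorem 2

For a class $\mathcal G$, write $w_N(\mathcal G)=\mathbb E_\xi\sup_{f\in\mathcal G}N^{-1}\sum_{t\le N}\xi_tf(X_t')$, where the $X_t'\sim\nu_X$ are independent.

1. *We construct observationally equivalent populations.* Draw $W_1,\dots,W_T$ independently from $\nu$. Let
$$\mathcal F^0=\{f\in\mathcal F:f(X_1)=\dots=f(X_T)=0\},$$
and let $F$ maximize $\sum_{t\le T_0}f(X_t')$ over $\mathcal F^0$. Set $Y_t=0$, with $f^U=F$ in one population and $f^U=-F$ in the other. Both belong to the model and have the same observables. Hence
$$\Delta_T\ge\mathbb E\sup_{f\in\mathcal F^0}\frac1{T_0}\sum_{t\le T_0}f(X_t').$$

2. *We symmetrize.* Condition on $X_1,\dots,X_T$, and let $\|\cdot\|_0$ be the supremum seminorm over $\mathcal F^0$. Let $Z_j(f)=\sum_{t\le j}f(X_t')$. Jensen's inequality gives
$$\mathbb E\|Z_j\|_0\le\mathbb E\|Z_{T_0}\|_0+(T_0-j)\|\nu_X\|_0,\qquad T_0\|\nu_X\|_0\le\mathbb E\|Z_{T_0}\|_0 .$$
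Splitting a signed sum into its positive and negative terms therefore bounds its expected seminorm by $3\mathbb E\|Z_{T_0}\|_0$. Consequently
$$\Delta_T\ge\tfrac13\mathbb E\,w_{T_0}(\mathcal F^0)\ge\tfrac13\mathbb E\,w_N(\mathcal F^0).\tag{5}$$

3. *Imposing $T$ constraints removes little complexity.* We use a covering argument of the kind in Litvak et al. (2006). Let $\mathcal G=\{f\in\mathcal F:N^{-1}\sum_{t\le N}f(X_t')^2\le\delta^2\}$ and $Pf=(f(X_t))_{t\le T}$. By the volume bound, $P\mathcal G$ is covered by at most $5^T$ translates of $\frac12P\mathcal G$, centered at the images of a set $\mathcal N\subset\mathcal G$.

   Thus for each $f\in\mathcal G$ there are $g\in\mathcal N$ and $h\in\mathcal G$ with $P(f-g-h/2)=0$. This implies $f-g-h/2\in\frac52\mathcal F^0$. It follows that
$$w_N(\mathcal G)\le\delta\sqrt{2T\ln(5)/N}+\tfrac12w_N(\mathcal G)+\tfrac52w_N(\mathcal F^0).$$
Rearrange, take expectations, and apply (5). ∎

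### B.3 Proof of Theorem 3(a) and (c)

Let $\mu_j(\delta)=\min(1,\lambda_j/\delta^2)$ and $\mu(\delta)=\sum_j\mu_j(\delta)$.

1. *Upper bound.* If $g=\sum_jc_j\phi_j\in\mathcal B_\ell(\delta)$, then $\sum_jc_j^2/\mu_j(\delta)\le2$. Also $|m_\ell(\cdot,\phi_j)|\le Mc_0$, and the multipliers in Definition 2 satisfy $\|a\|\le1$. Cauchy–Schwarz gives $\rho_N(\delta)^2\le2M^2c_0^2\mu(\delta)/N$.

   For $\delta<1$ we have $\mu(\delta)\ge c_0^{-2}$, so $K(\delta)\le C\mu(\delta)$. Summing over the geometric sequence $\delta_b$ gives $\sum_b\mu_j(\delta_b)\le C\ln(1+\lambda_j/\epsilon^2)$, which proves the bound on $\mathcal T$. The rest of (a) follows from Corollary 1 and the inequality $\sum_j\ln(1+un\lambda_j)\le u\gamma_n$ for $u\ge1$.

2. *A lower bound from a single scale.* We claim that
$$\mu(\epsilon)\ge2T\quad\Longrightarrow\quad\Delta_T\ge\epsilon/(5c_0).\tag{6}$$
Let $\psi=(\epsilon\mu_j(\epsilon)^{1/2}\phi_j)_j$, a map into $\ell^2$. Then $v^\top\psi\in\mathcal F$ whenever $|v|\le1$, and $|\psi|^2\le c_0^2\epsilon^2\mu(\epsilon)$. Let $\Pi$ project onto the orthogonal complement of $\psi(X_1),\dots,\psi(X_T)$. The second moment operator of $\psi$ has norm at most $\epsilon^2$, so
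$$\int|\Pi\psi|^2d\nu_X\ge\epsilon^2\{\mu(\epsilon)-T\}\ge\epsilon^2\mu(\epsilon)/2 .$$
Using $\sqrt x\ge x/\sqrt{\bar x}$ for $0\le x\le\bar x$, we obtain
$$\mathbb E\,w_{T_0}(\mathcal F^0)\ge\frac1{\sqrt2\,T_0}\mathbb E\Big\{\sum_{t\le T_0}|\Pi\psi(X_t')|^2\Big\}^{1/2}\ge\frac{\epsilon}{2\sqrt2\,c_0}\sqrt{\frac{\mu(\epsilon)}{T_0}}\ge\frac\epsilon{\sqrt2\,c_0}.$$
Now (5) gives (6).

3. *Polynomial spectra.* Here both $\mu(\epsilon)$ and $\sum_j\ln(1+\lambda_j/\epsilon^2)$ have order $\epsilon^{-1/\beta}$. Part (c) follows from Step 1, (6) and Section B.1. When $T$ is below a constant, the estimator zero attains the upper bound. ∎

### B.4 Proof of Theorem 3(b)

Fix $\omega\ge1$ and put $\epsilon=\omega n^{-1/2}$. For large $n$ we have $\gamma_n\ge10\omega^2T$. We show that eventually $\mathfrak R_{n,T}\ge c\epsilon$, with $c$ depending only on $c_0$. Since $\omega$ is arbitrary, this proves the claim. By (6), we may assume $\mu(\epsilon)<2T$.

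1. *We reduce to finitely many small coordinates.* Let $x_j=\lambda_j/\epsilon^2\le n$, and let $k<2T$ be the number of indices with $x_j\ge1$. Then
$$\gamma_n=\sum_j\ln(1+\omega^2x_j)\le\sum_{j\le k}\ln x_j+\omega^2\mu(\epsilon),$$
so $\sum_{j\le k}\ln x_j\ge8T$. Put $x_j'=\min(x_j,n^{1/8})$. Since $\ln x_j'\ge\frac18\ln x_j$, we have $\prod_{j\le k}x_j'\ge2^T$.

   Let $\phi=(\phi_1,\dots,\phi_k)^\top$, $\Lambda=\epsilon^2\operatorname{diag}(x_j')$ and $\psi=\Lambda^{1/2}\phi$. Then $v^\top\psi\in\mathcal F$ whenever $|v|\le1$, and
$$\det\Lambda\ge2^T\epsilon^{2k},\qquad|\psi|\le c_0\omega\sqrt{2T}\,n^{-7/16}.\tag{7}$$

2. *Each period at most halves a determinant.* Define deterministic matrices by $Q_T=I$ and
$$Q_{t-1}=Q_t-\frac12\int\frac{Q_t\psi\psi^\top Q_t}{\psi^\top Q_t\psi}\,d\nu_X,$$
with $0/0=0$. Then $Q_{t-1}=Q_t^{1/2}(I-P/2)Q_t^{1/2}$ for a positive semidefinite $P$ with trace at most one. Hence every $Q_t$ is positive definite, and $\det Q_0\ge2^{-T}$.

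   Write $|z|_t^2=z^\top Q_tz$. For $z\ne0$, let $\chi(X)$ be the squared cosine between $z$ and $\psi(X)$ in this inner product, and let $\bar\chi$ be its mean. Since $\mathbb P(D=1)=1/4$ and $\sqrt{1-\chi}\ge1-\chi$,
$$\begin{aligned}\mathbb E\min_{w\in\mathbb R}|z-wD\psi(X)|_t&=|z|_t\Big(\frac34+\frac14\mathbb E\sqrt{1-\chi}\Big)\\&\ge|z|_t\Big(1-\frac{\bar\chi}4\Big)\ge|z|_t\sqrt{1-\frac{\bar\chi}2}=|z|_{t-1}.\end{aligned}$$
Let the pairs $(X_t,D_t)$ be independent with their law under $\nu$. By backward induction, for all bounded weights $w_t$ that depend only on $(X_u,D_u)_{u\le t}$,
$$\mathbb E\Big|z-\sum_{t\le T}w_tD_t\psi(X_t)\Big|\ge|z|_0 .\tag{8}$$

3. *We choose the target distribution.* Let $G=Q_0^{1/2}\Lambda^{1/2}$ and $\Sigma=(G^\top G)^{1/2}$. By (7), $\det\Sigma\ge\epsilon^k$, so $\operatorname{tr}\Sigma\ge k\epsilon$. Since $|G\phi|=|\Sigma\phi|\ge\phi^\top\Sigma\phi/(c_0\sqrt k)$, we get $\int|G\phi|\,d\nu_X\ge\sqrt k\,\epsilon/c_0$. Averaging over unit vectors of the form $y=\xi/\sqrt k$ gives
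$$\sup_{|u|\le1}\Big|\int G\phi\,u\,d\nu_X\Big|=\sup_{|y|=1}\int|y^\top G\phi|\,d\nu_X\ge\frac\epsilon{\sqrt2\,c_0}.$$
By (4), there is an admissible $q$ for which $z=\int\psi q\,d\nu_X$ satisfies $|z|_0\ge\epsilon/(13c_0)$.

4. *We pass to the dual.* Inequality (8) bounds from below the distance, in $L^1$, between the constant $z$ and the linear space of weighted sums. By the Hahn–Banach theorem there is a vector $v$, a function of $(X_t,D_t)_{t\le T}$, that annihilates this space and satisfies
$$|v|\le1,\qquad z^\top\mathbb E(v)\ge\epsilon/(13c_0).$$
Let $v_t=\mathbb E\{v\mid(X_u,D_u)_{u\le t}\}$. Annihilation means that, almost surely,
$$D_t\,\psi(X_t)^\top v_t=0\qquad\text{for every }t.\tag{9}$$

5. *We construct two populations.* Under a baseline law $P_0$, let the $W_t$ be independent with density $q(x')$, and let the $Y_t$ be independent fair signs. Put $e_t=D_t\psi(X_t)^\top v$. By (7) and $T\le n^{1/4}$, uniformly over realizations,
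$$\sum_t|e_t|=O(n^{-1/16}),\qquad\sum_te_t^2=O(n^{-3/8}).\tag{10}$$
The population $P^\pm$ has two equally likely types, recorded in $U$.

   - An *active* unit has $f^U=\pm v^\top\psi$. Its data have density $\prod_t(1\pm Y_te_t)$ relative to $P_0$, and $U$ also records $v$.
   - A *null* unit has $f^U=0$. Its data have density $1\mp\sum_tY_te_t$ relative to $P_0$, and $U$ records nothing further.

   For large $n$, both are probability densities by (10).

6. *Both populations belong to the model.* Consider an active unit. Given all regressors, its outcomes are independent with means $\pm e_t=D_tf^U(X_t)$. This implies (1).

   For a null unit, the density of $V_1,\dots,V_t$ relative to $P_0$ is
$$1\mp\sum_{u\le t}Y_uD_u\psi(X_u)^\top v_t .$$
By (9), this does not depend on $Y_t$. So $Y_t$ is a fair sign given $W_t$ and the past, and (1) holds. For null units, the association between outcomes and regressors comes entirely from feedback.

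   The observable density of $P^\pm$ relative to $P_0$ is the average of the two densities. The linear terms cancel, leaving
$$\mathcal L^\pm=1+\frac12\sum_{J\subset\{1,\dots,T\},\,|J|\ge2}\ \prod_{t\in J}(\pm Y_te_t).$$
By (10), $\mathcal L^\pm\to1$ uniformly. The conditional density of $W_t$ given the observed past is $q(x')$ times a ratio of conditional expectations of $\mathcal L^\pm$. It therefore lies in $[1/3,3]$ for large $n$.

7. *The populations cannot be distinguished.* Distinct products of the $Y_t$ are orthogonal under $P_0$. Hence
$$\mathbb E_0(\mathcal L^+-\mathcal L^-)^2=\mathbb E_0\sum_{|J|\ge3,\ |J|\text{ odd}}\ \prod_{t\in J}e_t^2=O(n^{-9/8}).$$
The squared Hellinger distance between the samples of $n$ units is thus $O(n^{-1/8})$. Meanwhile, the $X_t'$ are independent of $v$, so the targets are $\pm\frac12z^\top\mathbb E(v)$. We conclude that $\mathfrak R_{n,T}\ge\{1-o(1)\}\epsilon/(26c_0)$. ∎

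### B.5 Proof of Theorem 4

1. *Upper bound.* Let $\mathcal E$ be the space of piecewise polynomials of degree below $s$ on cubes of side $h$, taken separately for each value of the discrete coordinates. By scaling, $\|g\|_\infty^2\le Ch^{-d}\|g\|^2$ on $\mathcal E$. By Taylor's theorem, every element of $\mathcal F_\ell$ is within $Ch^s$ of $\mathcal E$ in the supremum norm.

   Choose $h\asymp\delta^{1/s}$ small enough that each $g\in\mathcal B_\ell(\delta)$ can be written as $g_1+g_2$, with $g_1\in\mathcal E$, $\|g_1\|\le2$ and $\|g_2\|_\infty\le\kappa/(2M)$. Since the multipliers satisfy $\|a\|\le1$, the part $g_2$ contributes at most $\kappa/2$ to $\rho_N(\delta)$.

   For an orthonormal basis $(\phi_j)$ of $\mathcal E$,
$$\sum_jm_\ell(w,\phi_j)^2=\sup_{g\in\mathcal E,\ \|g\|\le1}m_\ell(w,g)^2\le CM^2h^{-d},$$
and the same bound holds for $\sum_j\phi_j^2$. So $g_1$ contributes at most $CM(Nh^d)^{-1/2}$. Thus $K(\delta)\le C\delta^{-d/s}$, and summing gives $\mathcal T(\epsilon)\le C\epsilon^{-d/s}$. Theorem 1 and Corollary 1 give the upper bounds. The estimator zero covers bounded $T$.

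2. *Lower bound.* Divide $[0,1]^d$ into $k$ equal cubes, with $T\le k\le2^dT$. Choose nonnegative smooth bumps $g_j$, one inside each cube, such that every signed sum of them lies in $\mathcal F$ and $\int\sum_jg_j\ge ck^{-s/d}$.

   Draw the $W_t$ independently from $\nu$. Call a cube *unseen* if it contains no $X_t$ with $D_t=1$. Given the regressors, draw independent signs $U_j$. Their mean is zero for seen cubes and $\pm1/3$ for unseen cubes, according to the population. Put $f^U=\sum_jU_jg_j$ and $Y_t=D_tf^U(X_t)$.

   The observables involve only the signs of seen cubes, so they have the same law in both populations. Each cube is unseen with probability $\{1-1/(4k)\}^T\ge3/4$. The targets therefore have opposite signs and magnitude at least $ck^{-s/d}/4$.

3. *Overlap holds conditional on $U$.* Given $U$, the density of $(W_1,\dots,W_T)$ relative to $\nu^T$ is proportional to $\prod_{j\text{ unseen}}(1\pm U_j/3)$. Changing one $W_t$ adds at most one factor and removes at most one, so it changes the density by a ratio of at most two. This remains true after integrating out later episodes. Given $U$, outcomes are functions of regressors. Hence the density of $W_t$ given $U$ and the past lies in $[1/2,2]$.

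Therefore $\Delta_T\ge c'T^{-s/d}$. Section B.1 supplies the term $n^{-1/2}$, with populations that also satisfy overlap conditional on $U$. ∎
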